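# Conditions for Exact Inference of Confounded Causal Structure from Passive Data in Noisy-OR Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Two basic problems in learning graphical models are to find the hidden variables and to decide what causes what. Kearns and Mansour [KM98] raised both, and warned that the second may require experiments. They showed that a two-layer noisy-OR network with bounded fan-in, one weight value and a common bias can be recovered exactly, for most values of the bias. In their networks no observed variable acts on another.

Here we allow directed *links* between the observed outputs, forming paths of any length. A correlation between two outputs may then come from a link in either direction, from a hidden common cause, or from all three at once. We give conditions under which passive data tell these apart.

Throughout, hidden nodes have no parents, and every output has at most $k$ parents and $k$ children. Every node can fire spontaneously, and all biases and edge weights lie in $[\alpha,1-\alpha]$. For fixed $k$, $\alpha$, accuracy and confidence, we obtain two results for networks with $n$ outputs. Each uses $O(\log n)$ samples and $O(n^3\log n)$ time.

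- **Unknown real parameters, with feedback allowed.** We decide whether the link $u\to v$ exists whenever $u$ has three mutually unrelated *probes*, one of them unrelated to $v$. A probe of $u$ is an observed parent, or an output that shares with $u$ a hidden cause having at most $k$ children. Two outputs are unrelated if they share neither a link nor a hidden cause. No faithfulness or genericity is assumed. Where the condition fails the algorithm may abstain, but its answers remain correct. Three probes cannot be replaced by two.

- **Every acyclic graph.** Suppose, in the spirit of [KM98], that the weights come from a fixed finite set and all nodes have the same known bias. For most values of that bias we recover all links and their exact weights, with no further condition on the graph. If the edges from hidden nodes have one known weight, we recover the entire network.

When the first condition holds for all related pairs, or in the second setting, we can also predict experiments in polynomial time. An experiment may force any number of outputs on and $O(\log n)$ outputs off.

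The algorithms rest on two ideas:

- Compare the probability that *exactly* a given set of at most four outputs is active with the probability that none is. This ratio depends only on nearby parameters, however deep the network, and it carries causal information.

- Both probabilities are exponentially small, but their ratio can be estimated by conditioning on a few greedily chosen zeros.

The closest earlier work is that of Hyttinen, Eberhardt and Hoyer [HEH11], from whom we take the idea of conditioning on zeros. They identify acyclic noisy-OR models under arbitrary confounding, but require for each ordered pair an experiment that randomizes the first variable and observes the second. Feng and Chen [FC21] study parameter identifiability from passive data for particular known confounded graphs. Moment methods for noisy-OR networks [HS13, JHS13, AGMR17] allow no links between outputs. The cascade algorithms of [NS12, AHK14, HC19] use activation times, observed seeds or single-seed cascades, and have no hidden common causes. Passive identification with both cycles and hidden variables has been characterized for linear non-Gaussian models [DASZ26], which do not include noisy-OR.

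The results are mainly of theoretical interest. Although the exponent of $n$ is absolute, our proofs give an exponent of the accuracy parameter that is exponential in $k$.

Section 2 defines the networks. Section 3 introduces *cluster queries* and gives both algorithms in terms of them. Section 4 implements the queries from samples and ends with the main results, Theorems 4.6 and 4.7.

## 2 Definitions and Preliminaries

A network has hidden *inputs* and a set $V$ of $n$ observed *outputs*. An edge goes either from an input to an output, or from one output to another. Edges of the second kind are *links*. Directed cycles, including those of length two, are allowed.

Each node $x$ is a *seed* with probability $p_x$, its *bias*. Each edge $x\to y$ is *closed* with probability $\eta_{xy}$, its *weight*, and is otherwise *open*. All these choices are independent. A node is *active* if it is a seed or can be reached from one along open edges. On an acyclic graph this is the usual noisy-OR model with leaks. We put $\eta_{xy}=1$ for a missing edge, and $\theta_{xy}=1/\eta_{xy}$.

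Write $Y_x$ for the indicator that $x$ is active, and $Y\subseteq V$ for the set of active outputs. The learner sees independent draws of $Y$ and nothing else. It is not told the number of inputs.

The class $\mathcal N(k,\alpha)$ consists of the networks with the following properties:

- Every output has at most $k$ parents, counting both inputs and outputs, and at most $k$ children. An input may have any number of children. Childless inputs are ignored.
- All biases, and the weights of all edges present, lie in $[\alpha,1-\alpha]$.

Unlike in [KM98], outputs have biases too. Implied constants depend only on $k$ and $\alpha$, and on the set of weight values when one is fixed. Running times count arithmetic operations.

Two distinct outputs are *confounded* if they have a common parent input. They are *related* if they are confounded or joined by a link, and *unrelated* otherwise. An output $a\ne u$ is a *probe* of $u$ if $a\to u$ is a link, or if $a$ and $u$ have a common parent input with at most $k$ children. An ordered pair $(u,v)$ of distinct outputs is *exposed* if $u$ has three pairwise unrelated probes, one of which is unrelated to $v$.

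For example, take a triangle-free graph with degrees between $3$ and $k/2$. Place a hidden common cause on each edge, and place links along the edges in any way, in one direction, both or neither. Then every related pair is exposed. Every link in this example is confounded, which is the "bow" pattern that prevents identification in unrestricted causal models [P95].

## 3 Cluster Queries

For $A\subseteq V$ define
$$R(A)=\frac{\Pr[Y=A]}{\Pr[Y=\emptyset]}.$$
A *cluster query* with tolerance $\xi$ names a set $A$ of at most four outputs and receives $R(A)$ to within $\xi$. We abbreviate $R(\{u,v\})$ to $R(uv)$, and likewise for other set functions.

Call $U\subseteq V$ *ancestral* if no link enters it from $V\setminus U$. Then $Y\cap U$ is generated by the network with the other outputs deleted. We also allow queries to this subnetwork, whose ratios we denote by $R_U$.

### 3.1 Stars and Probes

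Let $W$ be the set of outputs that are seeds or receive an open edge from an active input. Thus $W$ is the output of a two-layer network, and $Y=\emptyset$ exactly when $W=\emptyset$. For a set $A$, an output $u$ and an input $i$, put
$$Z(A)=\frac{\Pr[W\subseteq A]}{\Pr[W=\emptyset]},\qquad o_u=\prod_v\eta_{uv},\qquad b_i=\frac{p_i\prod_v\eta_{iv}}{1-p_i+p_i\prod_v\eta_{iv}}.$$
Independence of the inputs gives
$$Z(A)=\prod_{v\in A}\frac1{1-p_v}\;\prod_i\Big(1-b_i+b_i\prod_{v\in A}\theta_{iv}\Big).\tag{1}$$
Let $r(B)=\Pr[W=B]/\Pr[W=\emptyset]=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}Z(B')$. We have $Y=A$ exactly when $W\subseteq A$, all links leaving $A$ are closed, and $W$ reaches all of $A$ inside $A$. Hence
$$R(A)=\Big(\prod_{u\in A,\,v\notin A}\eta_{uv}\Big)\sum_{B\subseteq A}r(B)\Pr[B\text{ reaches all of }A\text{ inside }A].\tag{2}$$
In particular, $R(u)=o_u(Z(u)-1)$.

For $|A|\le4$, the quantities $R(A)$, $Z(A)$, $o_u$ and $Z(u)-1$ are all $\Theta(1)$. Also $b_i\le1-\alpha$, and if $i$ has $d$ children then
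$$\alpha^{d+1}\le b_i\le(1-\alpha)^d/\alpha.\tag{3}$$
By (1) and (2), deleting input $i$ changes $Z(A)$ and $R(A)$ by $O(b_i)$. It leaves them unchanged unless $i$ has a child in $A$.

Fix an output $u$. For each output $a\ne u$ define
$$m_a^+=o_a\theta_{au}\Big(\theta_{ua}\frac{Z(ua)}{Z(u)}-1\Big),\qquad m_a^-=R(a)+o_a(\theta_{ua}-1)\big(Z(a)+\theta_{au}-1\big).\tag{4}$$

**Lemma 3.1** *If the members of $L\subseteq V\setminus\{u\}$ are pairwise unrelated, then*
$$R(L\cup\{u\})=o_u\Big(Z(u)\prod_{a\in L}m_a^+-\prod_{a\in L}m_a^-\Big).$$

**Proof:** Put $z_a=Z(ua)/Z(u)$. No input has two children in $L$. So for $B\subseteq L$, Equation (1) gives $Z(B)=\prod_{a\in B}Z(a)$ and $Z(B\cup\{u\})=Z(u)\prod_{a\in B}z_a$. Therefore
$$r(B)=\prod_{a\in B}(Z(a)-1),\qquad r(B)+r(B\cup\{u\})=Z(u)\prod_{a\in B}(z_a-1).$$
Suppose $W\subseteq L\cup\{u\}$ and $W\cap L=B$. There are no links within $L$, so $W$ reaches all of $L\cup\{u\}$ inside that set exactly when two things happen. First, $u\to a$ is open for every $a\in L\setminus B$. Second, either $u\in W$ or $a\to u$ is open for some $a\in B$. The sum in (2) is thus
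$$\sum_{B\subseteq L}\Big(r(B\cup\{u\})+r(B)-r(B)\prod_{a\in B}\eta_{au}\Big)\prod_{a\in L\setminus B}(1-\eta_{ua}),$$
which equals
$$Z(u)\prod_{a\in L}(z_a-\eta_{ua})-\prod_{a\in L}\big((Z(a)-1)\eta_{au}+1-\eta_{ua}\big).$$
Multiplying by the prefactor in (2), which is $o_u\prod_{a\in L}o_a\theta_{ua}\theta_{au}$, gives the lemma. □

The point of this decomposition is that $m_v^-$ exceeds $R(v)$ exactly when $u\to v$ is a link, whether or not the pair is also confounded.

We need the sizes of these quantities. Let $\sigma_{uv}$ be the sum of $b_i$ over the common parent inputs of $u$ and $v$. The identity
$$(1-b+bst)-(1-b+bs)(1-b+bt)=b(1-b)(s-1)(t-1)\tag{5}$$
and Equation (1) show that $J=Z(uv)/(Z(u)Z(v))$ satisfies $J-1=\Theta(\sigma_{uv})$. Put $\Delta_v=m_v^+-m_v^-$ and $D(u,v)=R(uv)-R(u)R(v)$. From (4) and Lemma 3.1,
$$\Delta_v=o_v\theta_{uv}\big[(\theta_{vu}-1)(Z(v)-1)+\theta_{vu}Z(v)(J-1)\big],$$
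$$D(u,v)=o_u\big[Z(u)\Delta_v+(Z(u)-1)(m_v^--R(v))\big].$$
Every term is nonnegative, so no choice of parameters causes a cancellation:
$$\begin{aligned}m_v^--R(v)&=\Theta(\mathbf 1_{u\to v}),\\ \Delta_v&=\Theta(\mathbf 1_{v\to u}+\sigma_{uv}),\\ D(u,v)&=\Theta(\mathbf 1_{u\to v}+\mathbf 1_{v\to u}+\sigma_{uv}).\end{aligned}\tag{6}$$
By (3), every probe $a$ of $u$ has $\Delta_a=\Omega(1)$ and $D(u,a)=\Omega(1)$.

### 3.2 A Local Algorithm for Arbitrary Weights

Put $w=Z(u)/(Z(u)-1)$ and $F(L)=R(L\cup\{u\})/R(u)$. Then $w-1=\Theta(1)$, and for pairwise unrelated $L$, Lemma 3.1 reads
$$F(L)=w\prod_{a\in L}m_a^++(1-w)\prod_{a\in L}m_a^-.$$
These are the moments of a two-component mixture in which one mixing weight is negative. We separate the components by the classical method of three witnesses; see [PT86], and [HS13] for its use in two-layer networks.

Define the centered moments
$$\kappa_L=\sum_{L'\subseteq L}F(L')\prod_{a\in L\setminus L'}(-F(a)).$$
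Since $m_a^+-F(a)=(1-w)\Delta_a$ and $m_a^--F(a)=-w\Delta_a$, pairwise unrelated $a,b,c$ satisfy
$$\kappa_{ab}=w(1-w)\Delta_a\Delta_b,\qquad \kappa_{abc}=w(1-w)(1-2w)\Delta_a\Delta_b\Delta_c.\tag{7}$$
If $\Delta_a\Delta_b\Delta_c\neq0$ and $a$ is also unrelated to $v$, it follows that
$$\begin{aligned}\frac1{w(w-1)}&=-4-\frac{\kappa_{abc}^2}{\kappa_{ab}\kappa_{ac}\kappa_{bc}},\\ \Delta_a&=\frac{\kappa_{abc}}{(1-2w)\kappa_{bc}},\\ m_v^-&=F(v)-\frac{\kappa_{av}}{(1-w)\Delta_a}.\end{aligned}\tag{8}$$
The first equation determines $w>1$. It therefore also determines $Z(u)=w/(w-1)$ and $o_u=(w-1)R(u)$.

The learner is not told which outputs are probes. The next proof shows that any triple passing a simple test will serve.

**Theorem 3.2** *For $0<\epsilon<1/2$ there is an algorithm that makes $O(n^2)$ cluster queries with tolerance $\Omega(\epsilon)$ and labels each ordered pair of outputs LINK, NO LINK or UNKNOWN. For every network in $\mathcal N(k,\alpha)$:*

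1. *Every label other than UNKNOWN is correct.*
2. *No exposed pair and no unrelated pair is labeled UNKNOWN.*
3. *If $(u,v)$ and $(v,u)$ are both exposed, the algorithm returns $\eta_{uv}$ to within $\epsilon$.*

**Proof:** By (6) and (7), there is a constant $\tau>0$ such that, throughout $\mathcal N(k,\alpha)$:

- $D(u,v)\ge2\tau$ if $u$ and $v$ are linked or $v$ is a probe of $u$;
- $m_v^--R(v)\ge2\tau$ if $u\to v$ is a link;
- $\kappa_{ab}\le-2\tau$ if $a$ and $b$ are unrelated probes of $u$.

Let the tolerance $\xi$ be a sufficiently small constant times $\epsilon$. Estimate every $D(u,v)$. The error is at most $K\xi$ for a constant $K$. Call two distinct outputs *close* if the estimate is at least $\tau$, and *separated* if it is at most $K\xi$.

Pairs that are not close receive the label NO LINK. This is correct, and it covers all unrelated pairs. By (3) and (6), close outputs are linked or share an input with $O(1)$ children. So each output is close to $O(1)$ others.

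For a close pair $(u,v)$, search for $a,b,c$ close to $u$ such that the pairs $ab,ac,bc,av$ are separated and the estimates of $\kappa_{ab},\kappa_{ac},\kappa_{bc}$ are at most $-\tau$. We allow $v\in\{b,c\}$. If there is no such triple, answer UNKNOWN. Otherwise estimate $m_v^--R(v)$ from (8). Answer LINK if the result is at least $\tau$, and NO LINK if it is not. The probes of an exposed pair pass the test, which proves part 2.

Now take any triple that passes. Each of the four separated pairs has $D\le2K\xi$. By (6) such a pair has no link, and its common inputs have $b_i=O(\xi)$. Delete these inputs, of which there are at most $4k$. The new network is in $\mathcal N(k,\alpha)$ and has the same links. The four pairs are unrelated in it, and our query answers are accurate for it to within $O(\xi)$.

In the new network $|\kappa_{ab}|,|\kappa_{ac}|,|\kappa_{bc}|\ge\tau/2$. Since $w-1=\Theta(1)$ and $\Delta_b=O(1)$, Equation (7) gives $\Delta_a=\Omega(1)$. So (8) holds, all quantities in it are bounded, and all denominators are bounded away from zero. We therefore obtain $w$, $Z(u)$, $o_u$ and $m_v^--R(v)$ to within $O(\xi)$. The last of these is $0$ or at least $2\tau$, according as the link is absent or present. This proves part 1.

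By (1) and (4), the same estimates are accurate to $O(\xi)$ for the original network. If the search succeeds for both $(u,v)$ and $(v,u)$, we thus know $Z(u)$, $Z(v)$ and
$$s=(\theta_{uv}-1)(Z(v)+\theta_{vu}-1),\qquad s'=(\theta_{vu}-1)(Z(u)+\theta_{uv}-1)$$
to within $O(\xi)$. The quadratic
$$Z(v)t^2+\big(Z(u)Z(v)-s+s'\big)t-sZ(u)$$
has the roots $\theta_{uv}-1\ge0$ and $-Z(u)(Z(v)+\theta_{vu}-1)/Z(v)\le-1$. They are bounded and at least $1$ apart, so the larger is determined to within $O(\xi)$. For a pair that is not close we return $\eta_{uv}=1$. This proves part 3. □

Hidden causes with very many children do no harm. By (3), deleting all inputs with more than $K'\log(1/\epsilon)$ children, for a suitable constant $K'$, changes each queried ratio by at most $\xi/2$. If we query with tolerance $\xi/2$, the theorem applies to the pruned network, which has the same links. Such inputs may therefore be ignored when deciding whether a pair is exposed or unrelated.

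### 3.3 An Incremental Algorithm for Acyclic Networks

We now drop the condition on probes and restrict the parameters instead. As in [KM98], we regard probabilities as functions of a common bias $p$ and use the fact that a polynomial with a large leading coefficient is rarely small. The new observation is that $R(u)$ tends to $-o_u$ as the formal variable $p$ tends to infinity, whatever the hidden wiring.

**Theorem 3.3** *Fix a finite set $\mathcal A\subset[\alpha,1-\alpha]$. For each $0<\beta<1/2$ there is an exceptional set of biases, of measure at most $\beta$ and independent of the network and of $n$, with the following property. Let the target in $\mathcal N(k,\alpha)$ be acyclic, with all edge weights in $\mathcal A$ and all biases equal to a known nonexceptional $p$. Then all links and their exact weights can be found from at most $n^2$ cluster queries with tolerance $\Omega(\beta^{2k+3})$.*

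**Proof:** For ancestral $U$ and $u\in U$, Equations (1) and (2) give
$$R_U(u)=o\,\Big(\frac1{1-p}\prod_i\frac{1-p+pa_i}{1-p+pa_i\eta_{iu}}-1\Big).\tag{9}$$
Here $i$ runs over the at most $k$ parent inputs of $u$, and
$$o=o_u^U=\prod_{v\in U}\eta_{uv},\qquad a_i=\prod_{v\in U\setminus\{u\}}\eta_{iv}.$$
We show that one query determines $o_u^U$.

Call a function of $p$ of the form (9) a *template* if $o$ is a product of at most $k$ members of $\mathcal A$, each $\eta_{iu}$ is in $\mathcal A$, and each $a_i$ is either $0$ or a product of members of $\mathcal A$ that is at least $\xi$. Repeated factors and empty products are allowed. There are $O(\log(1/\xi))^{k|\mathcal A|}$ templates. Replacing each $a_i<\xi$ by $0$ changes (9) by $O(\xi)$. So an answer with tolerance $\xi$ lies within $K\xi$ of the value of a template with the correct $o$, for a constant $K$.

Let $g$ and $g'$ be templates with $o\ne o'$. Write $g-g'=H/H_0$, where $H_0$ is the product of their two denominators $(1-p)\prod_i(1-p+pa_i\eta_{iu})$. The polynomial $H_0$ has degree at most $2k+2$, its leading coefficient is at least $\alpha^{2k}$ in absolute value, and $0<H_0\le1$ on $[\alpha,1-\alpha]$.

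As $p\to\infty$ we have $g-g'\to o'-o$. Hence $H$ has the same degree as $H_0$. Its leading coefficient is $\Omega(1)$ in absolute value, because $o$ and $o'$ come from a fixed finite set. Factoring $H$ over the complex numbers, we see that $|g(p)-g'(p)|\le2K\xi$ forces $p$ to lie within $O(\xi^{1/(2k+2)})$ of a root.

Declare $p$ exceptional if this inequality holds for some such pair of templates. The exceptional set has measure
$$O\big(\xi^{1/(2k+2)}\log^{2k|\mathcal A|}(1/\xi)\big),$$
which is at most $\beta$ when $\xi$ is a small constant times $\beta^{2k+3}$. For any other $p$, all templates within $K\xi$ of the answer have the same $o$, and we find it by enumeration.

Now start with $U=V$ and find $o_u^U$ for all $u\in U$. We have $o_v^U=1$ exactly when $v$ has no child in $U$, and such a $v$ exists by acyclicity. The set $U\setminus\{v\}$ is again ancestral, and
$$\eta_{uv}=o_u^U\big/o_u^{U\setminus\{v\}}\qquad(u\in U\setminus\{v\}).$$
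So the next round of queries reveals all links into $v$. We repeat until $U$ is empty. □

A single example limits both theorems.

**Proposition 3.4** *For $k\ge3$, Theorem 3.2 fails if exposure requires only two probes, and Theorem 3.3 fails without acyclicity.*

**Proof:** Place $n\ge4$ outputs on a ring. Give each pair of neighbors its own common input and a clockwise link, and use one weight and one bias throughout. Every related pair is exposed in the two-probe sense.

By (1) and (2), $R$ is multiplicative over mutually unrelated sets. Its value on a proper subset of the ring is therefore the product of its values on the maximal arcs of that subset. By rotational symmetry, its value on an arc depends only on the length. Hence $R$ is invariant under reflection of the ring, and so is the distribution of $Y$. The network with every link reversed thus has the same output distribution, for every bias. □

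## 4 Implementing Cluster Queries from Data

The event $Y=\emptyset$ is far too rare to appear in a small sample. We show that conditioning on $O(\log(1/\xi))$ well-chosen zeros has almost the same effect on $A$ as conditioning on zeros everywhere outside $A$.

### 4.1 Conditioning on Zeros

For a set $S$ of nodes, let $q(S)$ be the probability that all of $S$ is inactive. Let $P_S$ and $\operatorname{Cov}_S$ denote probability and covariance conditioned on this event.

We use an inequality of van den Berg, Häggström and Kahn [BHK06, Theorem 3.1 and (17)]. In independent bond percolation on a finite directed graph, let $q(S)$ be the probability that a fixed root reaches no vertex of $S$. Then for all sets $S,S'$ not containing the root,
$$q(S)\,q(S')\le q(S\cup S')\,q(S\cap S').\tag{10}$$
This applies to our networks after we add a root whose edge to $x$ is open with probability $p_x$. By continuity, biases and weights equal to $0$ or $1$ are allowed.

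Put $\gamma=\alpha^{k+1}$. An output is inactive if it is not a seed and all edges into it are closed, so $q(A)\ge\gamma^{|A|}$ for $A\subseteq V$. Inequality (10) now gives three facts:

- (F1) $\operatorname{Cov}_S(Y_x,Y_y)\ge0$ for all nodes $x,y$.
- (F2) $P_S[Y_x=1]$ does not increase when $S$ grows.
- (F3) $P_S[Y\cap A=\emptyset]\ge\gamma^{|A|}$ for all $A\subseteq V$.

They remain true given the value of an input, since that conditioning just sets its bias to $0$ or $1$.

**Lemma 4.1** *Let $A$ and $S$ be disjoint sets of outputs, and suppose $S$ contains every output outside $A$ that has a link to or from $A$. Let $I$ be the set of inputs with a child in $A$ and a child outside $S\cup A$. Then the laws of $Y\cap A$ under $P_S$ and $P_{V\setminus A}$ are within total variation distance $2\sum_{i\in I}P_S[Y_i=1]$.*

**Proof:** Condition both laws on $I$ being inactive. By (F2), this moves each by at most $\sum_{i\in I}P_S[Y_i=1]$. We show that the resulting laws agree, and for this we may delete $I$.

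The nodes outside $S$ now split into two parts with no edges between them. One part consists of $A$ and its remaining parent inputs, and the other contains everything else. The set $S$ is inactive exactly when it contains no seed and neither part, run alone, sends an open edge from an active node into $S$. These three conditions depend on disjoint sets of random choices. When they hold, each part is in the state it would have alone. So the parts are independent given that $S$ is inactive, and further conditioning on the second part does not affect $A$. □

For an output $v$ and a set $S\subseteq V\setminus\{v\}$, define the *defect* $d_v(S)$ as follows. It is $1$ if some output with a link to or from $v$ is missing from $S$. Otherwise it is the largest value of $P_S[Y_i=1]$ over the parent inputs $i$ of $v$ that have a child outside $S\cup\{v\}$, and $0$ if there are none.

Put $f(S)=P_S[Y_v=1]$. By (F2) and Lemma 4.1,
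$$0\le f(S)-f(V\setminus\{v\})\le2k\,d_v(S).\tag{11}$$

**Lemma 4.2** *If $d_v(S)>0$, some output $u\notin S\cup\{v\}$ satisfies*
$$f(S)-f(S\cup\{u\})\ge\alpha\gamma^4d_v(S).$$

**Proof:** The left side equals $\operatorname{Cov}_S(Y_u,Y_v)/P_S[Y_u=0]$, so it suffices to bound the covariance from below.

Consider any edge $x\to y$ with $x,y\notin S$. Subdivide it by a node $e$ of bias $0$, where $x\to e$ has the old weight and $e\to y$ is always open. If $e$ is active then so are $x$ and $y$. Hence (10) gives
$$q(S\cup\{x\})\,q(S\cup\{y\})=q(S\cup\{x,e\})\,q(S\cup\{y,e\})\le q(S\cup\{x,y\})\,q(S\cup\{e\}).$$
Dividing by $q(S)^2$ and then using (F1), we obtain
$$\operatorname{Cov}_S(Y_x,Y_y)\ge P_S[Y_x=Y_y=0]\,P_S[Y_e=1]\ge P_S[Y_x=0]\,P_S[Y_y=0]\,P_S[Y_e=1].\tag{12}$$

Suppose $x$ is an output. With probability at least $\alpha^{2k+1}$, the node $x$ is a seed, $x\to y$ is open, and all other edges leaving $x$ or $y$ are closed. Given this, the other nodes behave as if $x$ and $y$ were deleted, so $S$ is inactive with probability at least $q(S)$. Thus $P_S[Y_e=1]\ge\alpha^{2k+1}$. By (12) and (F3), the covariance is at least $\gamma^4$. This proves the lemma when an output linked with $v$ is missing from $S$.

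Suppose instead that $x=i$ is an input, and put $\pi=P_S[Y_i=1]\le1-\alpha$. With probability at least $\gamma$, the edge $i\to y$ is open and all edges leaving $y$ are closed. Deleting $y$ can only raise the probability that $i$ is active and $S$ is inactive. Thus $P_S[Y_e=1]\ge\gamma\pi$, and (12) gives
$$\operatorname{Cov}_S(Y_i,Y_y)\ge\gamma^2\pi(1-\pi).$$

Finally, let $i$ attain the defect, and let $u$ be a child of $i$ outside $S\cup\{v\}$. Given either value of $Y_i$, the covariance of $Y_u$ and $Y_v$ is nonnegative by (F1). The law of total covariance then gives
$$\operatorname{Cov}_S(Y_u,Y_v)\ge\frac{\operatorname{Cov}_S(Y_i,Y_u)\operatorname{Cov}_S(Y_i,Y_v)}{\pi(1-\pi)}\ge\alpha\gamma^4\pi.\qquad\square$$

### 4.2 Cluster Queries by Greedy Search

We choose the zeros greedily, in the manner of the neighborhood searches of [B15, BKM19] for Ising models.

**Theorem 4.3** *Let the target be in $\mathcal N(k,\alpha)$, and let $0<\xi,\delta<1/2$. With probability at least $1-\delta$, one sample of size $(1/\xi)^{O(1)}\log(n/\delta)$ suffices to answer all cluster queries with tolerance $\xi$, on all ancestral subnetworks. Each query takes time $n(1/\xi)^{O(1)}\log(n/\delta)$.*

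**Proof:** We describe a query $A$ to the whole network. For an ancestral subnetwork, ignore the other outputs. Let $\zeta$ be a small constant times $\xi$, and put $c=\alpha\gamma^4$ and $t=c\zeta/4$.

For each $v\in A$, start with $S=\emptyset$. Estimate each gain $f(S)-f(S\cup\{u\})$, for $u\notin S\cup\{v\}$, to within $t$. If the largest estimate is at least $3t$, add the corresponding $u$ to $S$ and repeat. Otherwise stop, and call the final set $S_v$.

Let $g$ be the largest true gain at some step. The chosen output gains at least $\max(2t,g-2t)\ge g/2$. By Lemma 4.2 and (11), the gap $f(S)-f(V\setminus\{v\})$ is therefore multiplied by at most $1-c/(4k)$. The gap is at least $2t$ before every addition, so $|S_v|=O(\log(1/\xi))$. At termination every gain is below $4t$, so Lemma 4.2 gives $d_v(S_v)<\zeta$.

Now let $S=\big(\bigcup_{v\in A}S_v\big)\setminus A$. Since $\zeta<1$, Lemma 4.1 applies to $A$ and $S$. Take $i\in I$, with a child $v\in A$. It also has a child outside $S_v\cup\{v\}$, so $P_{S_v}[Y_i=1]<\zeta$. By (F2), and by (F3) applied given $Y_i=1$,
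$$\zeta>P_{S\cup A}[Y_i=1]\ge P_S[Y_i=1,\ Y\cap A=\emptyset]\ge\gamma^4P_S[Y_i=1].$$
As $|I|\le4k$, the two laws in Lemma 4.1 are within $O(\zeta)$. Both give the empty set probability at least $\gamma^4$. Hence
$$\frac{P_S[A\subseteq Y]}{P_S[Y\cap A=\emptyset]}=R(A)+O(\zeta),$$
and we return an estimate of the left side.

Every quantity used is computed from ratios of probabilities of assignments to at most $s=O(\log(1/\xi))$ outputs. The denominators are at least $\gamma^s=\xi^{O(1)}$. There are at most $(2n+1)^s$ such assignments. Hoeffding's inequality and a union bound make all their empirical probabilities accurate enough at once, so the adaptive choices cause no difficulty. The running time follows because each step examines at most $n$ outputs. □

### 4.3 The Hidden Layer and Experiments

Once the link weights are known, their effect can be removed from the data. The next identity is a form of Ball's identity for the final outcome of an epidemic [B86].

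**Lemma 4.4** *For $S\subseteq V$,*
$$Q(S):=\Pr[W\cap S=\emptyset]=\mathbf E\Big[\mathbf 1\{Y\cap S=\emptyset\}\prod_{u\in Y,\,v\in S}\theta_{uv}\Big].$$

**Proof:** Condition on $W$ and on the links within $V\setminus S$. These determine the set $Y'$ of outputs that would be active if $S$ were deleted. We have $Y\cap S=\emptyset$ exactly when $W\cap S=\emptyset$ and all links from $Y'$ to $S$ are closed, and then $Y=Y'$. Those links are all closed with probability $\prod_{u\in Y',v\in S}\eta_{uv}$, which cancels the product. □

The variable being averaged is at most $\alpha^{-k|S|}$. So for small $S$ we can estimate $Q(S)$ as if we were sampling the underlying two-layer network.

We can also predict interventions without finding the hidden wiring. For disjoint $B_0,B_1\subseteq V$, the *experiment* $(B_0,B_1)$ makes the members of $B_1$ seeds and holds the members of $B_0$ inactive.

**Lemma 4.5** *Let the target be in $\mathcal N(k,\alpha)$, and let $0<\epsilon,\delta<1/2$. Suppose the links are known, and their weights are known to within a suitable $\epsilon/\mathrm{poly}(n,2^{|B_0|})$. Then the probability of any polynomial-time testable event on the outputs in the experiment $(B_0,B_1)$ can be estimated from passive samples to within $\epsilon$, with confidence $1-\delta$, in time $\mathrm{poly}(n,2^{|B_0|},1/\epsilon,\log(1/\delta))$.*

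**Proof:** Define a Markov kernel $G_v$ on sets $y\subseteq V$. If $v\in y$, it does nothing. Otherwise it draws the links within $V\setminus y$ afresh, and adds $v$ and everything that $v$ reaches along them.

The event $Y=y$ depends only on $W$ and on the links whose tails lie in $y$. Hence making $v$ a seed turns the law $P$ of $Y$ into $PG_v$. For the same reason, if $P'$ is the law with the link $u\to v$ deleted, then $P=P'T$. Here $T$ is the identity on sets not containing $u$, and equals $\eta_{uv}\mathrm{Id}+(1-\eta_{uv})G_v$ on sets containing $u$. The kernel $G_v$ preserves the latter family and satisfies $G_v^2=G_v$. So on that family
$$T^{-1}=\theta_{uv}\mathrm{Id}+(1-\theta_{uv})G_v.$$

To obtain the law of the experiment, apply these inverses to delete, one at a time, the $j\le k|B_0|$ links with tails in $B_0$. Then apply $G_v$ for each $v\in B_1$, and erase $B_0$ from the resulting set. Each kernel uses the links that remain at that stage.

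We simulate this on a passive draw carrying a multiplier, initially $1$. To apply $T^{-1}$ to a set containing $u$, toss a fair coin. On heads, multiply by $2\theta_{uv}$. On tails, apply $G_v$ and multiply by $2(1-\theta_{uv})$. The final multiplier times the indicator of the event is an unbiased estimate, bounded in absolute value by $(2/\alpha)^j$. Hoeffding's inequality bounds the number of draws needed.

An error of $\epsilon'$ in the weights changes each operator by $O(n\epsilon')$ in $\ell_1$ operator norm. Each inverse has norm $O(1)$ and each kernel has norm $1$. The resulting bias is therefore at most $2^{O(j)}\,O(n^2\epsilon')$. □

### 4.4 Putting the Pieces Together

The complete algorithms have three stages:

- Answer cluster queries from the sample (Theorem 4.3).
- Find the links and their weights (Theorem 3.2 or Theorem 3.3).
- Remove the effect of the links to examine the hidden layer or predict experiments (Lemmas 4.4 and 4.5).

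**Theorem 4.6** *Fix $k$ and $\alpha$, and let $0<\epsilon,\delta<1/2$. There is an algorithm that uses $(1/\epsilon)^{O(1)}\log(n/\delta)$ passive samples and time $n^3(1/\epsilon)^{O(1)}\log(n/\delta)$. For every target in $\mathcal N(k,\alpha)$, cyclic or not, with probability at least $1-\delta$ it meets all three guarantees of Theorem 3.2.*

*If every ordered pair of related outputs is exposed, it returns, with the same probability, the exact set of links, the exact set of confounded pairs, and every link weight to within $\epsilon$. Under this condition, experiments can be predicted from passive samples within the time bound of Lemma 4.5.*

**Proof:** The claims about links and weights follow from Theorems 3.2 and 4.3. For the confounded pairs, note that
$$Q(S)=\prod_{v\in S}(1-p_v)\prod_i\Big(1-p_i+p_i\prod_{v\in S}\eta_{iv}\Big).\tag{13}$$
By (5), the difference $Q(uv)-Q(u)Q(v)$ is $\Omega(1)$ if $u$ and $v$ are confounded, and $0$ otherwise. We may assume that $\epsilon$ is below a small constant. Lemma 4.4, with the estimated weights and $O(\log(n/\delta))$ fresh samples, then decides every pair. To predict an experiment, first run the algorithm at the accuracy that Lemma 4.5 requires. □

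**Theorem 4.7** *Fix $k$, $\alpha$ and a finite set $\mathcal A\subset[\alpha,1-\alpha]$. For each $0<\beta<1/2$ there is an exceptional set of biases, of measure at most $\beta$ and independent of the network and of $n$, with the following property. Let the target be any acyclic network in $\mathcal N(k,\alpha)$ whose edge weights lie in $\mathcal A$ and whose biases all equal a known nonexceptional $p$.*

*For $0<\delta<1/2$, an algorithm using $(1/\beta)^{O(1)}\log(n/\delta)$ passive samples and time $n^3(1/\beta)^{O(1)}\log(n/\delta)$ returns, with probability at least $1-\delta$, all links, their exact weights and all confounded pairs. Lemma 4.5 then applies. If all edges from inputs have the same known weight $\eta\in\mathcal A$, the algorithm returns the entire network, up to renaming the inputs.*

**Proof:** The links and weights come from Theorem 4.3 and Theorem 3.3, used with $\beta/2$. The confounded pairs are found as in Theorem 4.6. It remains to find the hidden wiring when the input edges have weight $\eta$.

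For nonempty $S\subseteq V$, let $\nu(S)$ be the number of inputs that are parents of every member of $S$. By (13),
$$\sum_{A\subseteq S}(-1)^{|S\setminus A|}\log\frac{Q(A)}{(1-p)^{|A|}}=\nu(S)\,h_{|S|}(p),$$
where
$$h_s(p)=\sum_{j=0}^s(-1)^{s-j}\binom sj\log(1-p+p\eta^j).$$
Indeed, an input that misses some member of $S$ contributes nothing to the alternating sum.

The function $\exp h_s$ is rational and has a zero at $p=1/(1-\eta^s)$, so $h_s$ is not identically zero. Being analytic near $[\alpha,1-\alpha]$, it has finitely many zeros there, each of finite order. So outside a further set of measure $\beta/2$, we have $|h_s(p)|\ge\beta^{O(1)}$ for all $1\le s\le k+1$ and all $\eta\in\mathcal A$. By Lemma 4.4 and a union bound, the stated sample size then determines every integer $\nu(S)$ with $|S|\le k+1$ by rounding.

We finish with the basic-block argument of [K94, KM98]. Process the outputs in order. Group the inputs found so far into blocks, according to their children among the processed outputs. A block lies within the parent set of some processed output, and each of the at most $k-1$ other inputs in that set differs from the block at some processed output. So the block is specified by its connections and non-connections to at most $k$ processed outputs.

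By inclusion and exclusion, the number of its members that are parents of the next output $v$ is a signed sum of values $\nu(S)$ with $|S|\le k+1$. The rest of the $\nu(\{v\})$ parent inputs of $v$ are new. There are at most $kn$ blocks at each stage, so $O(n^2)$ values of $\nu$ determine the wiring. □
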